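# The Amplitude Law for Nonlinear Semi-Bandits: A Short Proof by Opposite Tilts and Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) determined the minimax regret of adversarial semi-bandits whose link is a nonnegative polynomial mixture or its concave reflection. The result is tight up to a logarithm for each fixed action size, uniformly in the coefficients. We give a short proof based on two elementary lemmas. For the lower bound, the likelihood ratios of two opposite perturbations multiply to a function of a visit count, and Cauchy–Schwarz replaces the relative-entropy argument. For the upper bound, Thompson sampling has small Bayesian regret on every monomial at once, so the sum over degrees comes from linearity of expectation. The proof improves the lower constant and removes the logarithm. The same lemmas also give the original paper's lower and upper bounds for arbitrary links.

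## 1 Introduction

A polynomial reward mixes interactions of several orders, and some may be much weaker than others. Suppose that a learner picks $K$ of $N$ arms in each of $T$ rounds, sees their values, and earns a known function of their sum $z$. How much should the degree-$j$ part of that function cost?

Anonymous (2026) answers this for the links

$$g^+_\beta(z)=\sum_{j=1}^K\beta_j(z/K)^j,\qquad g^-_\beta(z)=1-\sum_{j=1}^K\beta_j(1-z/K)^j,\qquad \beta_j\ge0,\quad\sum_j\beta_j=1 .$$

Put $M=\binom NK$, $q_s=\binom Ks/\binom Ns$, $\psi_s=\min\{T,\sqrt{T/q_s}\}$, and

$$F_\beta=\sum_{j=1}^K\beta_j\psi_j,\qquad L_\beta=\frac1{16}\max_{s\in[K]}\frac{\beta_s\,s!\,\psi_s}{(2K)^s},\qquad c_K^\sharp=\Big(16\sum_{s=1}^K\frac{(2K)^s}{s!}\Big)^{-1}.$$

That paper's main result, its Theorem 3, is the following *amplitude law* for the minimax regret $\mathfrak R$. For $N\ge2K$,

$$c_K^\sharp F_\beta\le L_\beta\le\mathfrak R(g_\beta^\pm)\le2\max\{1,\sqrt{\log M}\}\,F_\beta .\tag{1}$$

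We prove (1) with the sharper bounds $\frac43L_\beta\le\mathfrak R(g^\pm_\beta)\le\sqrt2\,F_\beta$. The only results used without proof are the Cauchy–Schwarz and Jensen inequalities and von Neumann's minimax theorem for finite matrix games.

**Opposite tilts.** We keep the original hard environment, which biases the parity of a hidden set by $\eta$. We analyze the biases $\eta$ and $-\eta$ together. Each round that covers the hidden set multiplies the product of their likelihood ratios by exactly $1-\eta^2$, whatever is observed.

**One monomial at a time.** Minimax duality lets us fix a prior on the rewards. One untuned policy then controls each monomial separately. There are no cross terms between degrees, and no degrees need to be discarded at short horizons.

**Contribution and positioning.** The original proof is the only earlier proof of (1) that we know. Table 1 lists the steps removed from it.

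Table 1: The two proofs. Numbers in the left column refer to Anonymous (2026).

| Original proof | This proof |
|---|---|
| Adaptive KL identity (Lemma 10), Pinsker's inequality, two-case tuning (A.6–A.7) | Lemma 1 and one value of $\eta$ |
| Exponential weights, loss estimators, a second-moment bound across orders (B.2, Lemma 15) | Lemma 3 and a finite matrix game |
| Finite differences (Lemma 9), Möbius inversion (Lemma 14), Stirling-number widths and occupancy weights (Lemma 17, B.5) | Multiplying out a power, equation (2) |
| Surrogate links and truncation (B.3, B.5) | Not needed |
| A separate reduction for $g_\beta^-$ (B.6) | Not needed |

The parity environment is taken from Anonymous (2026) and builds on the dependence hiding of Simchowitz et al. (2016). Cesa-Bianchi & Papini (2026) analyze a similar environment by relative entropy for a different reward. Averaging over a hidden set follows Auer et al. (2002) and Han et al. (2021), and (2) is the tensor expansion used by the latter. Direct likelihood-ratio arguments for biased coins appear in Mannor & Tsitsiklis (2004). Our Cauchy–Schwarz step is a Hellinger-affinity bound in the manner of Le Cam (1973), although we have not seen Lemma 1 itself elsewhere.

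The method behind the upper bound is also known. Bubeck et al. (2015) combined duality with the Bayesian analysis of Russo & Van Roy (2016). Lattimore & Szepesvári (2019) used a square-root potential in that framework to obtain $\sqrt{2NT}$ for ordinary bandits. Lemma 3 is a one-coordinate form of their argument. It uses the coordinatewise viewpoint of Bubeck & Sellke (2019) and a posterior-increment identity found in Zimmert & Lattimore (2019), and we prove it in full.

## 2 Problem Setup and Background

### 2.1 The game

An *action* is a $K$-subset of $[N]$, where $N>K$. An oblivious adversary fixes $v_1,\dots,v_T\in[0,1]^N$. Write $z_t(S)=\sum_{i\in S}v_{t,i}$. In round $t$ the learner chooses an action $S_t$, observes $(v_{t,i})_{i\in S_t}$, and earns $g(z_t(S_t))$ for a known bounded link $g:[0,K]\to\mathbb R$. The minimax regret over randomized policies is

$$\mathfrak R(g)=\inf_\pi\ \sup_{v_{1:T}}\ \max_S\ \mathbb E_\pi\sum_{t=1}^T\big[g(z_t(S))-g(z_t(S_t))\big].$$

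We drop the index $t$ when discussing one round. Note that $q_s=\prod_{i=0}^{s-1}\frac{K-i}{N-i}\le(K/N)^s$.

### 2.2 Word notation

A *word* of length $j$ is a tuple $w\in[N]^j$, with repetitions allowed. We write $w\subseteq S$ if all its letters lie in $S$. Define two numbers in $[0,1]$,

$$r^+(w)=\prod_{k=1}^jv_{w_k},\qquad r^-(w)=1-\prod_{k=1}^j(1-v_{w_k}).$$

Multiplying out the powers of $z(S)=\sum_{i\in S}v_i$ and of $K-z(S)=\sum_{i\in S}(1-v_i)$ gives

$$g_\beta^\pm(z(S))=\sum_{j=1}^K\frac{\beta_j}{K^j}\sum_{w\in S^j}r^\pm(w).\tag{2}$$

## 3 Opposite Tilts Give the Lower Bound

### 3.1 The hidden parity

Fix a link $g$, an order $s\in[K]$, and $a,h\ge0$ with $a+h\le1$. Write $q=q_s$. A sign vector $X\in\{\pm1\}^N$ determines the arm values $v_i=a+h(1+X_i)/2$. For an $s$-set $A$, put $\chi_A(X)=\prod_{i\in A}X_i$. When $X$ is uniform, there are numbers $\mu,\gamma$, independent of $A$ and $S$, such that

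$$\mathbb E[g(z(S))]=\mu,\qquad\mathbb E[\chi_A(X)\,g(z(S))]=\gamma\,\mathbf 1\{A\subseteq S\}.\tag{3}$$

This holds by symmetry, and because a sign indexed by $A\setminus S$ averages to zero.

Fix a policy. For $|\eta|<1$, let $\mathbb P_\eta$ be the law of the following experiment. Draw the $s$-set $A$ uniformly, draw $X_1,\dots,X_T$ independently with mass function $2^{-N}(1+\eta\chi_A)$, and run the policy. Let $u$ be the fraction of rounds in which $A\subseteq S_t$, and set

$$\phi(\eta)=\mathbb E_\eta[1-u]\in[0,1].$$

Given $A$ and the past, action $S$ has mean reward $\mu+\eta\gamma\mathbf 1\{A\subseteq S\}$ by (3). Comparing with an action that contains $A$, and bounding a supremum below by an average, we get

$$\text{worst-case regret of the policy}\ \ge\ \eta\gamma T\,\phi(\eta).\tag{4}$$

### 3.2 Every policy often misses the hidden set

**Lemma 1 (Opposite tilts).** *For every policy and every $|\eta|<1$,*

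$$\phi(\eta)\,\phi(-\eta)\ge(1-q)^2(1-\eta^2)^{qT}.$$

*Proof.* Consider the record consisting of $A$, the actions, and the selected signs. In a round with $A\not\subseteq S_t$, summing over an unselected sign of $A$ removes the tilt. The policy's action probabilities do not depend on $\eta$. So the likelihood ratio of the record under $\mathbb P_\eta$ relative to $\mathbb P_0$ is

$$\Lambda_\eta=\prod_{t:\,A\subseteq S_t}\big(1+\eta\chi_A(X_t)\big),\qquad\text{and hence}\qquad\Lambda_\eta\Lambda_{-\eta}=(1-\eta^2)^{uT}.$$

Since $\phi(\pm\eta)=\mathbb E_0[(1-u)\Lambda_{\pm\eta}]$, Cauchy–Schwarz gives

$$\sqrt{\phi(\eta)\phi(-\eta)}\ \ge\ \mathbb E_0\big[(1-u)(1-\eta^2)^{uT/2}\big]\ \ge\ (1-q)(1-\eta^2)^{qT/2}.$$

The last step is Jensen's inequality. The function $(1-u)e^{-cu}$ is convex on $[0,1]$ for $c\ge0$, and $\mathbb E_0u=q$ because $A$ is independent of the actions under $\mathbb P_0$. ∎

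**Theorem 2 (Lower bound).** *With $\gamma$ as in (3),*

$$\mathfrak R(g)\ge\frac{(1-q)^2\,|\gamma|\,T}{\sqrt{e(1+2qT)}}.\tag{5}$$

*In particular, $\mathfrak R(g)\ge|\gamma|\psi_s/12$ when $N\ge2K$.*

*Proof.* Take $\eta=\pm(1+2qT)^{-1/2}$, with the sign of $\gamma$. Then $(1-\eta^2)^{qT}=(1+\frac1{2qT})^{-qT}\ge e^{-1/2}$. Since $\phi(-\eta)\le1$, Lemma 1 and (4) give (5). For the second claim, use $q\le1/2$ and $e(1+2qT)\le9\max\{1,qT\}$. ∎

## 4 Posterior Sampling and Matching Rates

### 4.1 A finite game on words

We use only the following form of (2). For each $j\in[K]$, let $W_j$ be a set of $D_j$ words of length $j$, of which every action contains exactly $m_j\ge1$. Suppose that the reward of $S$ in round $t$ is, up to an additive constant,

$$\sum_{j=1}^K\frac{\alpha_j}{m_j}\sum_{w\in W_j,\ w\subseteq S}r_t(w),\qquad\alpha_j\ge0,\quad r_t(w)\in[0,1],\tag{6}$$

and that the learner can compute $r_t(w)$ from its feedback whenever $w\subseteq S_t$.

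In the *binary game*, the adversary picks an arbitrary table of bits $r_t(w)$. Rewards are given by (6), and in round $t$ the learner sees the bits $r_t(w)$ with $w\subseteq S_t$.

A regret bound for the binary game transfers to the original game. The learner replaces each $r_t(w)$ by an independent bit with that mean, drawing only the bits it needs, and runs the binary policy. Since $S_t$ is independent of the round-$t$ bits, the expected regret against each fixed action is the same for the bits as for their means.

The binary game has finitely many tables and finitely many deterministic policies. By von Neumann's minimax theorem, if every prior on tables admits a policy with expected regret at most $B$, then one randomized policy has regret at most $B$ on every table.

So fix a prior, and let $S^*$ be the best action for the random table, with ties broken by a fixed rule. We use Thompson sampling (Thompson, 1933): draw $S_t$, with fresh randomness, from the conditional law of $S^*$ given the history.

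### 4.2 The cost of one word

**Lemma 3 (One word).** *For each word $w$, with $p=\mathbb P(w\subseteq S^*)$,*

$$\mathbb E\sum_{t=1}^T\big(\mathbf 1\{w\subseteq S^*\}-\mathbf 1\{w\subseteq S_t\}\big)\,r_t(w)\le\sqrt{2Tp(1-p)} .$$

*Proof.* Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $\delta_t$ be $\mathbb E_t$ of the $t$-th summand. Put $I=\mathbf 1\{w\subseteq S^*\}$ and $x_t=\mathbb E_tI$. Then $(x_t)$ is a martingale with $x_1=p$, so $d_t:=\sqrt{x_t}-\mathbb E_t\sqrt{x_{t+1}}\ge0$.

Fix $t$, and write $x=x_t$, $y=x_{t+1}$, $J=\mathbf 1\{w\subseteq S_t\}$ and $\xi=r_t(w)-\frac12$. Given the history, $J$ has mean $x$ and is independent of $(I,\xi)$. Hence $\delta_t=\mathbb E_t[(I-x)\xi]$. Both $J$ and $J\xi$ are known after round $t$, so

$$x\delta_t=\mathbb E_t[(I-x)J\xi]=\mathbb E_t[(y-x)J\xi],\qquad\mathbb E_t[yJ]=\mathbb E_t[IJ]=x^2 .$$

Factor $y-x=(\sqrt y-\sqrt x)(\sqrt y+\sqrt x)$, and note that $(\sqrt y+\sqrt x)^2\xi^2\le(x+y)/2$. By Cauchy–Schwarz,

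$$(x\delta_t)^2\le\mathbb E_t\big[(\sqrt y-\sqrt x)^2\big]\cdot\mathbb E_t\big[\tfrac12(x+y)J\big]=2\sqrt x\,d_t\cdot x^2 .$$

Thus $\delta_t^2\le2\sqrt{x_t}\,d_t$. This also holds when $x_t=0$, because then $I=J=0$ almost surely.

Now $\mathbb E\sqrt{x_t}\le\sqrt p$ by Jensen's inequality. Also $\mathbb E\sum_td_t=\sqrt p-\mathbb E\sqrt{x_{T+1}}\le\sqrt p-p$, by telescoping and $\sqrt{x_{T+1}}\ge x_{T+1}$. A second use of Cauchy–Schwarz gives

$$\Big(\mathbb E\sum_t\delta_t\Big)^2\le2\Big(\mathbb E\sum_t\sqrt{x_t}\Big)\Big(\mathbb E\sum_td_t\Big)\le2Tp(1-\sqrt p)\le2Tp(1-p).\qquad∎$$

**Theorem 4 (Upper bound).** *For rewards of the form (6), some policy has worst-case regret at most*

$$\sum_{j=1}^K\alpha_j\min\Big\{T,\ \sqrt{2T(D_j/m_j-1)}\Big\}.$$

*Proof.* By Section 4.1, it suffices to bound the expected regret of Thompson sampling under an arbitrary prior. By (6), this regret is a sum over $j$. The $j$-th term is at most $\alpha_jT$, because an average of bits lies in $[0,1]$. The probabilities $p_w=\mathbb P(w\subseteq S^*)$ sum to $m_j$ over $W_j$. So by Lemma 3 and Cauchy–Schwarz, the $j$-th term is also at most

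$$\frac{\alpha_j}{m_j}\sum_{w\in W_j}\sqrt{2Tp_w(1-p_w)}\le\frac{\alpha_j}{m_j}\sqrt{2T\,m_j(D_j-m_j)} .\qquad∎$$

### 4.3 The amplitude law

**Theorem 5 (Amplitude law without a logarithm).** *Let $N\ge2K$ and $T\ge1$. For every $\beta$ in the simplex and either sign,*

$$c_K^\sharp F_\beta\le L_\beta\le\tfrac43L_\beta\le\mathfrak R(g_\beta^\pm)\le\sqrt2\,F_\beta .$$

*In particular (1) holds, and $\mathfrak R(g_\beta^\pm)=\Theta_K(F_\beta)$ uniformly in $\beta$, $N$ and $T$.*

*Proof.* Equation (2) has the form (6) with $W_j=[N]^j$, $\alpha_j=\beta_j$ and $D_j/m_j=(N/K)^j\le1/q_j$. Theorem 4 therefore gives the upper bound.

For the lower bound, fix $s$ and take $a=0$, $h=1$ in Section 3, so that $v_i\in\{0,1\}$. If $U$ is the set of letters of $w$, then

$$r^+(w)=\prod_{i\in U}\frac{1+X_i}2,\qquad r^-(w)=1-\prod_{i\in U}\frac{1-X_i}2 .$$

For uniform $X$ and $|A|=s$, it follows that

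$$\mathbb E[\chi_A\,r^\pm(w)]=(\pm1)^{s+1}\,2^{-|U|}\,\mathbf 1\{A\subseteq U\}.$$

Hence all words in (2) contribute to $\gamma$ with the same sign. The $s!$ orderings of $A$ alone give $|\gamma|\ge\beta_ss!/(2K)^s$. Theorem 2, maximized over $s$, yields $\mathfrak R(g_\beta^\pm)\ge\frac{16}{12}L_\beta$.

Finally, summing $\beta_s\psi_s\le16L_\beta(2K)^s/s!$ over $s$ gives $c_K^\sharp F_\beta\le L_\beta$. ∎

## 5 Scope and Limitations

Theorem 5 has the same hypotheses as (1), and its constants are at least as good for all parameters. The ratio between its two sides remains exponential in $K$. Our policy is the solution of a large finite game, whereas the original proof gives an explicit, possibly inefficient, update rule. This does not affect (1), which concerns the minimax value. We do not revisit the original paper's results on scalar feedback or polynomial approximation.

## References

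Anonymous. Adversarial nonlinear semi-bandits: Hidden interactions and amplitude-sensitive regret. Under review at ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.

N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*, 2021.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

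S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5:623–648, 2004.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17(68):1–30, 2016.

M. Simchowitz, K. Jamieson, and B. Recht. Best-of-$K$ bandits. In *COLT*, 2016.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In *NeurIPS*, 2019.

## A Consequences for Arbitrary Links

Theorem 5 does not depend on this appendix. Here we derive the general-link bounds of Anonymous (2026), which are its Theorems 1, 2 and 7.

### A.1 The finite-difference lower bound

Let $\Delta_h^sg(x)=\sum_{\ell=0}^s(-1)^{s-\ell}\binom s\ell g(x+\ell h)$. In (3), take $A\subseteq S$. Let $\ell$ and $B$ count the positive signs in $A$ and in $S\setminus A$, respectively. Then $\chi_A=(-1)^{s-\ell}$ and $z(S)=Ka+h(B+\ell)$, so

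$$\gamma=2^{-s}\,\mathbb E_{B\sim\mathrm{Bin}(K-s,1/2)}\big[\Delta_h^sg(Ka+hB)\big].$$

The original certificate $\Gamma_s(g;K)$ is the supremum of $|\gamma|$ over $(a,h)$. Our Theorem 2 therefore gives

$$\mathfrak R(g)\ge\tfrac1{12}\Gamma_s(g;K)\,\psi_s\qquad(N\ge2K).$$

This is the original Theorem 1, with $1/12$ in place of $1/16$.

The original Theorem 7 states that, for all $N\ge K$ and with $q=q_s$,

$$\mathfrak R(g)\ge\tfrac14\Gamma_s(g;K)\min\big\{(1-q)T,\ (1-q)^2\sqrt{T/q}\big\}.$$

This is trivial for $N=K$, and otherwise it follows from (5). If $qT\ge1/3$, use $e(1+2qT)\le5e\,qT<16qT$. If $qT<1/3$, use $1-q>2/3$ and $\sqrt{e(1+2qT)}<8/3$.

### A.2 The subset-coefficient upper bound

For a bounded link $f$, let $c_U(v)=\sum_{V\subseteq U}(-1)^{|U|-|V|}f(\sum_{i\in V}v_i)$. Inclusion–exclusion gives $f(z(S))=f(0)+\sum_{\varnothing\ne U\subseteq S}c_U(v)$. For $|U|=j$, let $b_j=\sup c_U-\inf c_U$.

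Identify $j$-sets with increasing words of length $j$, and put $r_t(U)=(c_U(v_t)-\inf c_U)/b_j$, or $r_t(U)=0$ if $b_j=0$. Then (6) holds with $m_j=\binom Kj$, $D_j=\binom Nj$ and $\alpha_j=b_jm_j$. Since $q_j\ge1/M$, Theorem 4 gives a policy with regret at most

$$\sqrt{2T(1-1/M)}\ \sum_{j=1}^Kb_j\sqrt{\binom Kj\binom Nj}.$$

Every policy also has regret at most $T(\sup f-\inf f)$. Because $1-1/M\le\min\{1,\log M\}$, this proves the original Theorem 2 and removes its logarithm.
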